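# A Short Proof of Biclique Recovery in GF[q]

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-1 matrix over $GF[q]$ is added to random noise, and the task is to find it again. Ramon, Miettinen and Vreeken argued that sides of logarithmic size suffice under Erdős-Rényi noise and two kinds of Barabási-Albert noise. We give a short, elementary proof that treats all fields alike. It rests on one averaging inequality: two bicliques with sides at least $k$ that differ in $d$ cells have factors that differ in at most $4d/k$ places. We also make explicit the conventions without which the original statement fails. For noise with the Barabási-Albert degree distribution, the proof gives exact recovery.

## 1 Introduction

This paper concerns the recovery of a planted biclique from noise that may both create and destroy edges. We observe $B=A+uv$ over $GF[q]$, where $A$ is a random $N\times M$ matrix, $u$ is a column vector and $v$ is a row vector. The natural estimate of $uv$ is the biclique that disagrees with $B$ in the fewest cells.

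The main result of Ramon, Miettinen and Vreeken [10] is that this estimate is accurate once the sides of the biclique have logarithmic size. They bound the probability that a fixed competitor fits the data better than $uv$, and sum over competitors. The summation separates added cells from removed cells and evaluates two double sums. Erdős-Rényi noise takes two Chernoff bounds and a case distinction on $q$. Power-law noise takes mean and variance estimates, several auxiliary functions and an appendix.

We keep the union bound and replace these computations. A single inequality (Lemma 1) turns the sum over competitors into one geometric series. The field then plays no further role, because we only ask how often the noise fills half of a given set of cells. For Erdős-Rényi noise the answer takes two lines. For power-law noise it follows from Markov's inequality and an exchange of two edges, which also accounts for the dependence between cells. No lemma of [10] is assumed.

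## 2 Related Work

The problem, the three noise models and the overall plan come from [10]. Union bounds organized by distance from the planted solution are standard for maximum likelihood estimators; see Chen and Xu [3] and Hajek, Wu and Xu [5], who study planted dense subgraphs and submatrices. Ames and Vavasis [1] and Neumann [9] give polynomial-time algorithms for bicliques of polynomial size.

It is classical that a rank-1 matrix is determined by the row and column through any nonzero entry. Lemma 1 averages over the choice of that entry. In a similar spirit, Jiang et al. [6] obtain a 2-approximate binary rank-1 factorization from the best single column.

The exchange of edges in Section 3.4 is the switching method of McKay [8]. Sharper versions of our inequality (3) are due to Gao and Ohapkin [4] and, for bipartite graphs, to Larkin, McKay and Tian [7]. We prove the weak version that we need. Section 4 uses the exhaustive sampling idea of Arora, Karger and Karpinski [2].

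## 3 Recovering a Single Biclique

We first state the theorem and give the part of the proof that does not depend on the noise. The three models follow in turn.

### 3.1 The Common Argument

Write $|X|$ for the number of nonzero entries of $X$. Logarithms are natural unless a base is shown. Fix an integer $k\ge1$. A *candidate* is an $N\times M$ matrix $xy$ with $|x|,|y|\ge k$, and the planted matrix $uv$ is any fixed candidate. The *distance* and the *loss* of $xy$ are

$$d(xy)=|xy-uv|,\qquad L(xy)=\min_{\lambda\ne0}\,\max\bigl(|u-\lambda x|,\ |v-\lambda^{-1}y|\bigr).$$

Both vanish only when $xy=uv$. A *rival* is a candidate $xy\neq uv$ with $|B-xy|\le|B-uv|$. Every best-fitting candidate $\hat u\hat v$ is either $uv$ or a rival.

**Theorem 1.** *The following hold over every finite field, for the models defined in Sections 3.2–3.4.*

*(a) Under Erdős-Rényi noise with $0<p<1/2$, for every integer $t\ge1$,*
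$$P(\text{some rival has loss at least }t)\le\Bigl(2q^2NM\,\bigl(4p(1-p)\bigr)^{k/8}\Bigr)^t .$$

*(b) Under noise from the Barabási-Albert process with parameter $s$, if $k>4s$, then every rival satisfies*
$$d(xy)\le\frac{4s}{k-4s}\,|uv| .$$

*(c) Under noise with the Barabási-Albert degree distribution, with $s,q$ fixed, $M=N$ and $k\ge\log N$, the probability that a rival exists tends to $0$ as $N\to\infty$, uniformly in $k,u,v$.*

Section 3.5 compares this with the formulation in [10] and derives the bound stated there.

**Lemma 1.** *Every candidate satisfies $kL\le4d$.*

*Proof.* The claim is symmetric in the two matrices, so suppose $n=|uv|\ge|xy|$. Each of $u,v,x,y$ then has at most $n/k$ nonzero entries, and hence $L\le2n/k$.

Let $a_i$ and $b_j$ count the nonzero entries in row $i$ and column $j$ of $uv-xy$. Consider the $n$ cells $(i,j)$ with $u_iv_j\ne0$. If the two matrices agree at such a cell, rescale $x,y$ so that $x_i=u_i$ and $y_j=v_j$. Row $i$ of $uv-xy$ is then $u_i(v-y)$ and column $j$ is $(u-x)v_j$, so $L\le a_i+b_j$. At the remaining cells, of which there are at most $d$, use $L\le 2n/k$. Adding the $n$ inequalities gives

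$$nL\le|v|\sum_i a_i+|u|\sum_j b_j+\frac{2dn}{k}=d\Bigl(|v|+|u|+\frac{2n}{k}\Bigr)\le\frac{4dn}{k}.\qquad\square$$

**Lemma 2.** *Let $c>0$, and suppose each candidate $xy$ is a rival with probability at most $e^{-c\,d(xy)}$. Then for every integer $t\ge 1$,*
$$P(\text{some rival has loss at least }t)\le\bigl(2q^2NM\,e^{-ck/4}\bigr)^t .$$

*Proof.* A candidate of loss $\ell$ is obtained by overwriting $\ell$ entries of $u$ and $\ell$ entries of $v$, repetitions allowed. So there are at most $(qN)^\ell(qM)^\ell$ of them. By Lemma 1, each is a rival with probability at most $e^{-ck\ell/4}$. Put $\theta=q^2NMe^{-ck/4}$. If $\theta>1/2$ the claim is trivial, and otherwise the probability is at most $\sum_{\ell\ge t}\theta^\ell\le(2\theta)^t$. □

Call a set of cells *corrupted* if $A$ is nonzero on at least half of it. At a cell where $xy$ and $uv$ differ and $A$ is zero, $uv$ matches $B$ and $xy$ does not. At any other cell where they differ, $xy$ saves at most one error. Therefore

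$$\text{the set of cells where a rival differs from }uv\text{ is corrupted.}\tag{1}$$

### 3.2 Erdős-Rényi Noise

**Definition 1.** The entries of $A$ are independent. Each is nonzero with probability $p$, and is then uniform among the nonzero field elements.

**Lemma 3.** *If $p<1/2$, a set $S$ is corrupted with probability at most $(4p(1-p))^{|S|/2}$.*

*Proof.* There are $2^{|S|}$ patterns of zero and nonzero cells on $S$. A pattern with $r\ge|S|/2$ nonzero cells has probability $p^r(1-p)^{|S|-r}\le(p(1-p))^{|S|/2}$. □

By (1), Lemma 2 applies with $c=-\frac12\log(4p(1-p))$. This proves Theorem 1(a).

### 3.3 Noise from the Barabási-Albert Process

From now on we view the nonzero cells of $A$ as the edges of a bipartite graph on the rows and columns.

**Definition 2.** Vertices arrive one at a time, and each is joined to $s$ earlier vertices of the other side, chosen with probability proportional to degree. The process starts from a seed that can be ordered so that each vertex has at most $s$ earlier neighbours. The nonzero values on the edges are arbitrary.

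The condition on the seed is implicit in [10]. For any other seed, the argument below holds with $s$ increased accordingly.

Following [10], charge each edge to its later endpoint. This shows that any $n$ vertices span at most $sn$ edges.

*Proof of Theorem 1(b).* Let $xy$ be a rival at distance $d$. A row with $u_i=0\ne x_i$ contains at least $k$ differing cells, so there are at most $d/k$ such rows. The same holds for columns. The differing cells are therefore spanned by at most $|u|+|v|+2d/k$ vertices. By (1),

$$\frac d2\le s\Bigl(|u|+|v|+\frac{2d}k\Bigr)\le\frac{2s}{k}\bigl(|uv|+d\bigr),$$

which rearranges to the claim. □

For this model, [10] takes $q=2$ and states two facts about densities. Both come from the same charging, as they do there. First, fewer than half of the cells of $uv$ carry noise, since $s(|u|+|v|)<|uv|/2$. Second, $n\ge s$ vertices span at most $\sum_{i=0}^{n-1}\min(i,s)=sn-s(s+1)/2$ edges, and $xy$ shares $(|uv|+|xy|-d)/2$ cells with $uv$. So $B$ is nonzero on at most half of the cells of a candidate $xy$ once $d\ge|uv|+2s(|x|+|y|)-s(s+1)$.

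### 3.4 Noise with the Barabási-Albert Degree Distribution

**Definition 3.** Let $s\geq1$, and let $\pi(j)$ be proportional to $j^{-3}$ on $\{s,\dots,N\}$. Draw row degrees $f_1,\dots,f_N$ and column degrees $g_1,\dots,g_N$ independently from $\pi$, and condition on the two lists having the same sum $m$. Then draw $A$ uniformly among the matrices with these degrees. If there is none, start again.

Each graph with these degrees supports $(q-1)^m$ matrices, so the graph $G$ of $A$ is also uniform. Note that $m\ge N$. We first check that conditioning on equal sums costs only a constant factor.

**Lemma 4.** *Given equal sums, a fixed vertex has degree above $z\ge1$ with probability $O(z^{-2})$. The implied constant depends only on $s$.*

*Proof.* Before conditioning, let $X_n=\sum_{i\le n}(f_i-g_i)$. This is a difference of two independent, identically distributed variables, so $P(X_n=w)\le P(X_n=0)$ for every $w$, by Cauchy-Schwarz. Hence

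$$P(f_N>z,\ X_N=0)\le P(f_N>z)\,P(X_{N-1}=0),\qquad P(X_N=0)\ge\pi(s)^2\,P(X_{N-1}=0).$$

The ratio is at most $P(f_N>z)/\pi(s)^2=O(z^{-2})$. The other vertices are symmetric. □

Put $K=(\log N)^{1/11}$, and call a vertex a *hub* if its degree exceeds $\sqrt N/K^2$. Call the degree lists *tame* if no degree exceeds $K\sqrt N$ and there are at most $K^5$ hubs. By Lemma 4, the expected number of degrees above $K\sqrt N$ is $O(K^{-2})$ and the expected number of hubs is $O(K^4)$. By Markov's inequality, the lists are tame with probability $1-O(1/K)$.

**Lemma 5.** *Let $N$ be large, and fix tame lists. Then some graph has these degrees, and every set $S$ of at least $\frac14\log N$ cells is corrupted with probability at most $(64/K)^{|S|/4}$.*

*Proof.* In any bipartite multigraph with these degrees, the neighbours of a vertex have total degree at most
$$K^5\cdot K\sqrt N+K\sqrt N\cdot\sqrt N/K^2\le m/8 .$$
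Thus every edge $ij$ has at least $3m/4$ *partners*, meaning edges $i'j'$ for which neither $ij'$ nor $i'j$ is an edge. A *switch* replaces $ij$ and a partner $i'j'$ by $ij'$ and $i'j$, and preserves all degrees. A multigraph with these degrees exists because the sums agree. Switching a repeated edge increases the number of distinct edges, so a simple graph exists too.

Let $F$ be a set of at most $m/2$ cells, and let $ij\notin F$ be a cell that does not join two hubs. Then $f_ig_j\le N/K\le m/K$. In a graph containing $F\cup\{ij\}$, the edge $ij$ has at least $m/4$ partners outside $F$, and each of these switches gives a graph containing $F$. Any one graph arises in at most $f_ig_j$ ways, since in it $j'$ is a neighbour of $i$ and $i'$ is a neighbour of $j$. Therefore

$$P(F\cup\{ij\}\subseteq G)\le\frac4K\,P(F\subseteq G).\tag{3}$$

We may assume $|S|\le2m$, as otherwise $S$ cannot be corrupted. At most $K^{10}\le|S|/4$ cells join two hubs. A corrupted $S$ thus contains $\lceil|S|/4\rceil$ edges, none of which joins two hubs. There are at most $2^{|S|}$ choices for this set of edges. Applying (3) to its cells one at a time, each choice lies in $G$ with probability at most $(4/K)^{|S|/4}$. □

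*Proof of Theorem 1(c).* Tame lists are never redrawn, so the final lists are tame with probability $1-O(1/K)$. Fix such lists. By Lemma 1, every candidate other than $uv$ has $d\ge k/4\ge\frac14\log N$. By (1) and Lemma 5, Lemma 2 applies with $c=\frac14\log(K/64)$. A rival then exists with probability at most $2q^2N^{2-c/4}$, which tends to $0$ because $c\to\infty$. □

### 3.5 The Original Formulation

The probabilistic result of [10] is its Lemma 1 combined with its Lemma 2 or 6. Let $k=\min(|u|,|v|)$ and $\tau(a,b)=(a+1)(b+1)e^{-\gamma k}$. The assertion is that for some constant $\gamma>0$, whenever $\tau(N,M)<1$ and $\epsilon>0$,

$$P\bigl(L(\hat u\hat v)>\epsilon\bigr)\le\delta_1+\frac{\tau(|u|,|v|)^\epsilon}{1-\tau(|u|,|v|)}\cdot\frac{\tau(N,M)^\epsilon}{1-\tau(N,M)} .\tag{$*$}$$

For Erdős-Rényi noise $\delta_1=0$. For Definition 3, $\delta_1>0$ is arbitrary. The constant $\gamma$ may depend on $\delta_1$ and the parameters of the model.

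**Theorem 1 implies $(*)$.** For Erdős-Rényi noise, take $c$ from Section 3.2, and put $\gamma=c/(16+4\log_2q)$ and $w=e^{-\gamma k}$. From $\tau(N,M)<1$ we get $1/w>\max(4,NM)$, so
$$2q^2NM\,e^{-ck/4}\le w^{-2-\log_2q}\,w^{4+\log_2q}=w^2 .$$
Part (a) with $t=\lfloor\epsilon\rfloor+1$ bounds the probability by $w^{2\epsilon}$, and each fraction in $(*)$ is at least $w^\epsilon$.

For Definition 3, part (c) bounds the probability by $\delta_1$ alone when $k\ge\log N$ and $N$ is at least some $N_0$. With $\gamma=1/N_0$, the condition $\tau(N,N)<1$ forces both inequalities, because $k\le N$.

**Three necessary conventions.** Our reading of $(*)$ departs from the printed statement in three places. In each, the literal statement is false.

1. *Competitors must have large sides too.* Lemma 1 of [10] minimizes over all $x,y$. However, its proof replaces $|x|,|y|$ by $|u|,|v|$, and the proof of Lemma 6 there assumes lower bounds on $|x|,|y|$ outright. To see the need, take Erdős-Rényi noise with fixed $p$, $M=N$ and $|u|=|v|=k=\lceil\log^2N\rceil$. With high probability, copying one row of $B$ outside the biclique gives a rank-1 matrix with at most $|B|-pN/2$ errors. A matrix of loss at most $k$ has at most $4k^2$ nonzero cells, and so makes at least $|B|-4k^2$ errors. The unrestricted minimizer therefore has loss above $k$.

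2. *The loss is measured up to scaling.* The pairs $(u,v)$ and $(\lambda u,\lambda^{-1}v)$ produce the same data, so no estimate can tell them apart. For $q=2$ our loss is exactly that of [10].

3. *The constant $\gamma$ multiplies only $k$.* This is where it stands in the proof in [10], whereas in the statement it also multiplies the logarithms. The latter would let $k=\lceil3\log N\rceil$ suffice for every $p<1/2$ when $M=N$. But for $q=2$ and $p$ close to $1/2$, each row is more than half noisy on the support of $v$ with probability at least $N^{-1/3}$. With high probability at least $\sqrt N$ such rows lie outside the biclique. Together with $v$ they form a candidate with at most $|B|-\sqrt N$ errors, which again beats every matrix of loss at most $k$.

## 4 Algorithm

It is also remarked in [10] that recovery under Erdős-Rényi noise takes quasi-polynomial time. Theorem 1 concerns all rivals, so it applies to the best member of any list of candidates that contains $uv$. If $|u|$ and $|v|$ have a known polylogarithmic upper bound, we can list every candidate within that bound.

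For larger bicliques, keep $k$ logarithmic and do the following for each of the at most $(qM)^k$ row vectors $z$ with $|z|=k$.

1. Let $x_i$ be a most frequent value of $B_{ij}/z_j$ over the support of $z$.
2. If $|x|\ge k$, let $y_j$ be a most frequent value of $B_{ij}/x_i$ over the support of $x$.
3. If also $|y|\ge k$, add $xy$ to the list.

Fix a set $J$ of $k$ columns in the support of $v$, and consider the vector $z$ that agrees with $v$ on $J$. It yields $x=u$ and $y=v$ unless one of the sets $\{i\}\times J$ or $\operatorname{supp}(u)\times\{j\}$ is corrupted. These $N+M$ sets have at least $k$ cells each, so by Lemma 3 the list misses $uv$ with probability at most $(N+M)e^{-ck}$. Taking $k$ to be a large constant multiple of $\log(NM)$ gives exact recovery with high probability in quasi-polynomial time. By Lemma 5, the same holds for Definition 3 with $k=\lceil\log N\rceil$.

## 5 Conclusion

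Recovery of bicliques of logarithmic size rests on two facts. Each unit of loss changes at least $k/4$ cells but multiplies the number of candidates by only $q^2NM$. A competitor can win only if the noise fills half of the changed cells. The argument therefore applies to any noise model in which that event is exponentially unlikely. We have not tried to optimize the constants or the rate of convergence in Theorem 1(c).
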